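# A Short Proof of Self-organized Polygon Formation Control with Exact Gain Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the polygon formation law of Yang, Xiao, Lyu, Zhou and Fang, in which a few vertex robots on a ring receive external information and the others follow their two neighbors. We give a short, elementary proof of its convergence theorem and determine the admissible gains exactly. Let $\alpha>0$ be the gain and $\Delta t$ the sampling interval, and assume that the vertex robots know their chain lengths. When the latest velocities are used, the polygon is reached from every initial state if and only if $\alpha\Delta t<1$, whatever the number of robots. When the velocities are always delayed by one step, the condition is $\alpha\Delta t<1-\cos(\pi/N)$, where $N$ is an explicit integer determined by the chain lengths. The first result contains the original theorem for the undelayed law. The second shows that the original statement is false for the delayed law, and replaces it. The accompanying estimation results follow from the same lemmas, with one sign corrected.

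**Index Terms**—Formation control, ring graph, Schur stability, distributed estimation.

## I. INTRODUCTION

Multi-robot formations are easier to command when only a few robots need to know the desired shape. Yang et al. [1] proposed a discrete-time scheme of this kind for polygons. The robots form a ring, which the vertex robots divide into chains. Each vertex robot first estimates the length of its chain and then regulates its offset from its predecessor. The main theorem [1, Thm. 5] asserts convergence to the desired polygon when

$$
\alpha\Delta t<\gamma(\ell):=\frac{1-\cos^2\frac{\pi}{\ell+1}}{3-\cos^2\frac{\pi}{\ell+1}},\tag{1}
$$

where $\ell$ is the largest chain length. The assertion covers two versions of the law, one using the latest neighbor velocities and one using velocities delayed by a step.

The argument in [1], the only one we know for this theorem, starts from a rescaled Gershgorin estimate and three inequalities for an auxiliary function and its derivatives. It continues with a Jordan-form perturbation argument, a cascade of chains, and a matrix inversion to identify the limit. The proof for the delayed law is omitted there.

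Related schemes have a longer history. Wagner and Bruckstein [2] studied the straightening of a row of agents by local averaging. Second-order versions were analyzed in [3], [4], and an earlier polygon controller on cyclic graphs appears in [5]. Reducing a network to one scalar polynomial per eigenvalue of its coupling matrix is standard in consensus theory. For example, Cao and Ren [6] obtain necessary and sufficient conditions for sampled double integrators in this way. We borrow this reduction, the classical sine eigenvectors of a chain, and a product over pairs of roots that is familiar from Jury's stability theory [7]. The facts we need about them are proved below.

This paper rests on the observation that, after the target is subtracted, positions and velocities on the whole ring are coupled through one averaging matrix with an explicit spectrum. Each eigenvalue contributes a quadratic or a cubic whose real roots always lie in $(-1,1)$. A single sign, given by Vieta's formulas, then decides stability. No estimates, perturbation argument, matrix inversion or stability test are needed, and both versions of the law are treated together.

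For the undelayed law we obtain the theorem of [1] with (1) relaxed to $\alpha\Delta t<1$. For the delayed law, the statement of [1] cannot be proved, because it already fails for a triangle of nine robots. We prove the exact condition instead, which covers every case in which the conclusion is true.

Section II sets up the problem and states two lemmas, which are proved in the Appendix. Section III treats estimation, and Section IV proves the formation theorem using only those two lemmas. Section V gives the counterexample and comparisons, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

Throughout, $\alpha>0$, $\Delta t>0$, $\delta=\alpha\Delta t$ and $\beta=\delta/2$. Planar vectors are stacked as the rows of a matrix. A square matrix is *Schur* if all its eigenvalues have modulus less than $1$. This holds if and only if its powers tend to zero, and they then do so exponentially. A polynomial is Schur if all its roots have modulus less than $1$.

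### B. Chain graphs

On a chain with nodes $1,\dots,d$, consider the averaging map

$$
x_i\mapsto \tfrac12(x_{i-1}+x_{i+1}),\qquad 1\le i\le d,\qquad x_0=0.
$$

Let $D_d$ be its matrix for the fixed end $x_{d+1}=0$. Let $F_d$ be its matrix for the reflecting end $x_{d+1}=x_{d-1}$, so that $(F_dx)_d=x_{d-1}$.

**Lemma 1.** *The eigenvalues of $D_d$ are $\cos\frac{h\pi}{d+1}$, and those of $F_d$ are $\cos\frac{(2h-1)\pi}{2d}$, for $h=1,\dots,d$.*

Appendix A contains the proof.

### C. Polygon formation

The robots $0,\dots,n-1$ form a ring, and the index $n$ is identified with $0$. The set $S$ of vertex robots consists of $0=s_0<s_1<\dots<s_{m-1}$, where $m\ge3$. Put $s_m=n$. Chain $j$ has length $n_j=s_{j+1}-s_j\ge1$.

The desired value of $q_{s_j}-q_{s_{j+1}}$ is $r_j^*\in\mathbb R^2$. These vectors are the sides of a polygon, so $\sum_jr_j^*=0$. With $l_j^*=r_j^*/n_j$, the desired configuration anchored at $q_0$ is

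$$
q^*_{s_j+t}=q_0-\sum_{h<j}r_h^*-t\,l_j^*,\qquad 0\le t\le n_j.\tag{2}
$$

In particular, $q_n^*=q_0^*=q_0$.

### D. Problem formulation

Each robot obeys

$$
q_i(k+1)=q_i(k)+\Delta t\,v_i(k),\tag{3}
$$

and a non-vertex robot applies

$$
v_i(k+1)=\frac\alpha2\big(q_{i-1}(k)+q_{i+1}(k)-2q_i(k)\big)+\frac{v_{i-1}(k+1-\sigma)+v_{i+1}(k+1-\sigma)}2.\tag{4}
$$

Here $\sigma=1$ gives the undelayed law and $\sigma=2$ the delayed law. The parameter is written $\sigma_k$ in [1]. As in the proof there, it is held constant.

Robot $0$ applies $v_0(k+1)=0$. After discarding at most two initial instants, we may therefore assume that $v_0\equiv0$ and that $q_0$ is constant. The initial positions and velocities of the other robots are arbitrary.

Both estimation and formation control will reduce to a system of the form

$$
y(k+1)=y(k)+\Delta t\,v(k),\qquad v(k+1)=\alpha(Q-I)y(k)+Q\,v(k+1-\sigma).\tag{5}
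$$

For the states $(y(k),v(k))$ when $\sigma=1$ and $(y(k),v(k-1),v(k))$ when $\sigma=2$, its matrices are

$$
A_1(Q)=\begin{bmatrix}I&\Delta t\,I\\ \alpha(Q-I)&Q\end{bmatrix},\qquad
A_2(Q)=\begin{bmatrix}I&0&\Delta t\,I\\0&0&I\\ \alpha(Q-I)&Q&0\end{bmatrix}.
$$

**Lemma 2.** *Let $Q$ be a real square matrix whose eigenvalues are real and lie in $(-1,1)$, and let $\mu_{\min}$ be the smallest. Then $A_1(Q)$ is Schur if and only if $\delta<1$, and $A_2(Q)$ is Schur if and only if $\delta<1+\mu_{\min}$.*

Appendix B contains the proof.

## III. DISTRIBUTED ESTIMATION

In the estimation phase, robot $0$ of a chain rests at the origin and robots $1,\dots,d$ apply (4). A virtual robot supplies the velocity $v_{d+1}(k)=(-1)^ku$, with $u\ne0$. Its position enters (4) as $q_{d+1}=0$, as in the state model [1, eq. (4)]. Robot $d$ must recover $d$ from

$$
R=\lim_{k\to\infty}\|v_d(k)\|/\|u\|.
$$

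The unforced system is (5) with $Q=D_d$. By Lemmas 1 and 2, it is Schur exactly when

$$
\delta<1\quad(\sigma=1),\qquad \delta<1-\cos\tfrac{\pi}{d+1}\quad(\sigma=2).\tag{6}
$$

With $c=\cos\frac{\pi}{d+1}\in[0,1)$, we have $\frac{1-c^2}{3-c^2}<1$ and $\frac{1-c^2}{5+c^2}<1-c$. Thus (6) contains the stability results [1, Thms. 1 and 3].

Let $b$ be the last unit vector of $\mathbb R^d$. Substitution shows that $v(k)=(-1)^kwu^T$, $q(k)=-\frac{\Delta t}2v(k)$ solves the forced system whenever $w\in\mathbb R^d$ satisfies

$$
-w=\beta(I-D_d)w+(-1)^{\sigma-1}\big(D_dw+\tfrac12b\big).\tag{7}
$$

Under (6), every trajectory approaches this solution, so $R=|w_d|$.

### A. Estimation from the latest velocities

**Theorem 1.** *Let $\sigma=1$ and $\delta<1$. Put $\eta=\ln\frac{1+\sqrt\beta}{1-\sqrt\beta}$ and $\rho_\pm=\frac{2e^{\pm\eta}}{1-\beta}$. Then $R$ exists and*

$$
d=\frac1{2\eta}\ln\frac{2R-\rho_+}{2R-\rho_-}-1.
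$$

*Proof:* Equation (7) reads $(1+\beta)w+(1-\beta)D_dw=-b/2$. Since $\cosh\eta=\frac{1+\beta}{1-\beta}$, it is solved by

$$
w_i=\frac{(-1)^{d+1-i}\sinh(i\eta)}{(1-\beta)\sinh((d+1)\eta)}.
$$

Now $R=|w_d|$, and

$$
\sinh(d\eta)-e^{\pm\eta}\sinh((d+1)\eta)=-e^{\pm(d+1)\eta}\sinh\eta.
$$

Hence $(2R-\rho_+)/(2R-\rho_-)=e^{2(d+1)\eta}$. $\square$

The last ratio is the quantity $\bar f(d)$ of [1, Thm. 2]. That theorem follows because $\ln\bar f(d)$ is affine in $d$.

### B. Estimation from delayed velocities

**Theorem 2.** *Let $\sigma=2$ and $\delta<1-\cos\frac{\pi}{d+1}$. Then $R$ exists and*

$$
d=\frac{(1+\beta)R}{1-(1+\beta)R}.
$$

*Proof:* Equation (7) reads $(1+\beta)(I-D_d)w=b/2$, which is solved by $w_i=\frac{i}{(1+\beta)(d+1)}$. Hence $(1+\beta)R=d/(d+1)$. $\square$

**Remark 1.** The formula in [1, Thm. 4] has $1-\beta$ in place of $1+\beta$. This is a sign slip: the matrix inverted there is $I-D_d-\beta(D_d-I)=(1+\beta)(I-D_d)$.

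## IV. FORMATION CONTROL BASED ON ESTIMATION

Assume, as in [1], that each vertex robot $s_j$ knows $l_{j-1}^*$ once the chain lengths have been estimated. The formation law keeps robot $0$ at rest, uses (4) for $i\notin S$, and uses

$$
v_i(k+1)=\alpha\big(q_{i-1}(k)-q_i(k)-l_{j-1}^*\big)+v_{i-1}(k+1-\sigma)\tag{8}
$$

for $i=s_j$, $1\le j\le m-1$. Define

$$
N=\max\{2n_0,\dots,2n_{m-2},\,n_{m-1}\}.
$$

**Theorem 3.** *Fix $\sigma\in\{1,2\}$. Under (3), (4) and (8), one has $q(k)\to q^*$ and $v(k)\to0$ from every initial state if and only if*

$$
\alpha\Delta t<1\quad(\sigma=1),\qquad \alpha\Delta t<1-\cos\frac\pi N\quad(\sigma=2).\tag{9}
$$

*In that case the desired formation is globally exponentially stable.*

*Proof:* We write the error system, find the spectrum of its coupling matrix, and apply Lemma 2.

*a) Error system.* Put $y_i=q_i-q_i^*$, so that $y_0=y_n=0$. By (2), $q_{i-1}^*+q_{i+1}^*=2q_i^*$ for $i\notin S$, and $q_{i-1}^*-q_i^*=l_{j-1}^*$ for $i=s_j$. The constants in (4) and (8) therefore cancel. Robots $1,\dots,n-1$ obey (5) with $Q=P$, where

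$$
(Px)_i=\begin{cases}\frac12(x_{i-1}+x_{i+1}),&i\notin S,\\ x_{i-1},&i\in S,\end{cases}\qquad x_0=x_n=0.
$$

*b) Spectrum.* Cut the list $1,\dots,n-1$ after each vertex robot. A vertex robot does not use its successor, so $P$ is block lower triangular, with diagonal blocks

$$
F_{n_0},\ \dots,\ F_{n_{m-2}},\ D_{n_{m-1}-1}.
$$

The last block is absent if $n_{m-1}=1$. By Lemma 1, the eigenvalues of $P$ lie in $(-1,1)$, and the smallest is $-\cos(\pi/N)$.

*c) Stability.* By Lemma 2, $A_\sigma(P)$ is Schur exactly under (9). $\square$

Since $\gamma(\ell)\le1/3$, Theorem 3 contains [1, Thm. 5] for $\sigma=1$.

## V. EXAMPLES AND COMPARISONS

### A. A counterexample for the delayed law

Take a triangle with $n=9$, $S=\{0,3,6\}$ and $\sigma=2$. Condition (1) allows every $\delta<\gamma(3)=1/5$, whereas (9) requires $\delta<1-\sqrt3/2\approx0.134$.

The failure can be checked by hand. The block $F_3$ has the eigenvector $(\frac12,-\frac{\sqrt3}2,1)^T$ with eigenvalue $\mu=-\sqrt3/2$. At $\delta=1+\mu<1/5$, the polynomial (10) of Appendix B factors as

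$$
(z+\mu)\big(z^2-(1+\mu)z+1\big).
$$

It has two roots on the unit circle, so some trajectories oscillate forever. For $1+\mu<\delta<1/5$, Appendix B gives roots outside the circle, and some trajectories are unbounded.

One quarter of the bound (1) is always sufficient for $\sigma=2$. Indeed, $|\sin4t|\le4|\sin t|$ and $N\le2\ell$ give

$$
\gamma(\ell)\le\tfrac12\sin^2\tfrac{\pi}{\ell+1}\le8\sin^2\tfrac{\pi}{4\ell}=4\big(1-\cos\tfrac\pi{2\ell}\big)\le4\big(1-\cos\tfrac\pi N\big).
$$

For chains of equal length $\ell$, the ratio of the two outer terms tends to $4$ as $\ell\to\infty$. The factor therefore cannot be improved uniformly.

### B. Comparison with the original analysis

The proof in [1] passes from a fixed end to a reflecting end through the identity $(A+A_d)^k=A^k+kA^{k-1}A_d$ [1, eq. (20)]. For $k=2$ this requires $AA_d=A_dA$, which fails for the matrices used there. Lemma 1 removes the need for this step and shows that the two ends have different spectra. The difference is harmless for $\sigma=1$, but it is the reason the threshold for $\sigma=2$ involves $2n_j$.

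The hexagon simulated in [1] has $\ell=20$ and $\delta=0.025$, which exceeds $\gamma(20)\approx0.011$. Theorem 3 covers these parameters for $\sigma=1$. For $\sigma=2$ one would need $\delta<1-\cos(\pi/40)\approx0.0031$.

## VI. CONCLUSION

Convergence of the polygon formation law of [1] follows from a change of variables, the spectrum of a chain, and one application of Vieta's formulas. For either fixed value of $\sigma$, the resulting gain condition is necessary and sufficient. It is independent of the group size for the undelayed law, and it is of order $N^{-2}$ for the delayed law. Switching between the two laws over time has not been considered here.

## APPENDIX

### A. Proof of Lemma 1

For $0<\theta<\pi$, the sequence $x_i=\sin(i\theta)$ satisfies $x_0=0$, $x_1\neq0$ and $\frac12(x_{i-1}+x_{i+1})=x_i\cos\theta$. It meets the fixed end condition when $\sin((d+1)\theta)=0$. It meets the reflecting end condition when $x_{d+1}-x_{d-1}=2\cos(d\theta)\sin\theta=0$. Each case gives the $d$ distinct eigenvalues listed, so there are no others. $\square$

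### B. Proof of Lemma 2

Triangularize $Q$, apply the same similarity to every block of $A_\sigma(Q)$, and regroup the coordinates. The result is block triangular, with one diagonal block $A_\sigma(\mu)$ for each eigenvalue $\mu$ of $Q$. This block has characteristic polynomial

$$
p(z)=(z-1)(z^\sigma-\mu)+\delta(1-\mu)z^{\sigma-1}.\tag{10}
$$

All real roots of $p$ lie in $(-1,1)$, because for real $z$ with $|z|\ge1$,

$$
z^{1-\sigma}p(z)=z(z-1)(1-\mu z^{-\sigma})+\delta(1-\mu)>0.
$$

Let $z_1,\dots,z_{\sigma+1}$ be the roots, and put $\Pi=\prod_{i<j}(1-z_iz_j)$. If all roots are real, then $p$ is Schur and $\Pi>0$. Otherwise the roots are a non-real pair $\zeta,\bar\zeta$ and, when $\sigma=2$, a real $r\in(-1,1)$. Then $\Pi$ equals $1-|\zeta|^2$ or $(1-|\zeta|^2)|1-r\zeta|^2$, and so has the sign of $1-|\zeta|$. In every case, $p$ is Schur if and only if $\Pi>0$.

For $\sigma=1$,

$$
\Pi=1-p(0)=(1-\mu)(1-\delta).
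$$

For $\sigma=2$, the elementary symmetric functions of the roots are $e_1=1$, $e_2=\delta(1-\mu)-\mu$ and $e_3=-\mu$, so

$$
\Pi=1-e_2+e_1e_3-e_3^2=(1-\mu)(1+\mu-\delta).
$$

Since $\mu<1$, requiring $\Pi>0$ for every eigenvalue $\mu$ gives the stated conditions. $\square$
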